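# How Badly Can Per-Item Parity Backfire? Sharp Bounds for Linear Fisher Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Taxes and subsidies can make each item in a Fisher market reach different groups of buyers equally. Peysakhovich, Kroer and Usunier showed how to compute them, and showed by example that they can hurt the buyers they are meant to help. We determine how large the harm can be when valuations are linear and every combination of group labels occurs among the buyers. Under parity for one binary attribute, every buyer keeps at least half of her original utility. Under parity for two binary attributes at once, the worst-case individual loss among $n$ buyers with equal budgets is a factor of $(\sqrt2+o(1))\,2^{\sqrt{2\log_2 n}}$. We construct markets where the same asymptotic loss occurs in every outcome that is envy-free among buyers with the same labels and Pareto efficient subject to parity. Giving up either property brings the loss back to 2. We obtain the exact asymptotics for any fixed number of attributes, each with $d$ groups that must receive equal shares.

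## 1 Introduction

A fairness constraint changes prices, and prices affect everyone in a market. Peysakhovich, Kroer and Usunier (2022), whom we abbreviate as PKU, show that linear constraints on a Fisher market can be implemented with taxes and subsidies. One family they study is *per-item parity*: each constrained item must be shared in fixed proportions between groups of buyers. For instance, each recruiter should see two groups of job applicants equally often.

PKU find that this constraint can backfire. In their Table 2, a member of the disadvantaged group loses about a ninth of her utility. The example leaves a designer with two questions. How large can such a loss be? Could a different intervention avoid it?

We answer both questions for linear valuations. We allow several protected attributes, since a designer who balances exposure by gender will often also balance it by race or age. We assume throughout that every combination of labels is held by some buyer. A buyer's *loss* is her utility without the constraints divided by her utility with them.

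We first give a guarantee for the PKU taxes. With one binary attribute and equal shares, no loss exceeds 2. This is tight, even for a member of the disadvantaged group. With more attributes, the losses obey the moment bounds of a log-normal distribution. For $k\ge2$ attributes with $d\ge 2$ groups each, equal shares, and $n$ buyers with equal budgets, the largest loss is at most $(1+o(1))F(n)$, where

$$
F(n)=\frac{d}{\sqrt a}\;a^{\sqrt{2\log_a n}},\qquad a=\min\{k,d\}. \tag{1}
$$

Here $k$ and $d$ are fixed as $n$ grows.

Our main result is a matching lower bound, including the leading constant. It applies to every outcome that is efficient subject to parity and envy-free among buyers with the same labels. The designer may know all valuations and need not use prices. Allowing envy up to a constant factor changes the bound only by a constant factor. Thus a second attribute takes the worst-case loss from a constant to a quantity larger than every power of $\log n$, and the PKU taxes are asymptotically optimal among outcomes with these two properties.

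The cause is a cascade. With two binary attributes, a buyer may have to outbid the *sum* of two rivals' bids. She then becomes one of two rivals for another buyer, and the price increase doubles again.

Finally, we show that a designer can stop the cascade by adding constraints. Parity across all four intersections of two binary attributes limits every loss to 4.

## 2 Related Work

Our model and the intervention come from PKU, who motivate per-item parity by the work of Geyik et al. (2019) on candidate search. Their welfare results for this constraint are counterexamples and simulations. Other treatments of constrained markets include Echenique et al. (2021) and Jalota et al. (2021).

The closest quantitative work on fairness constraints is Shen et al. (2021). There, $r$ agents constrain their own bundles. Under Nash welfare maximization, another agent loses a factor of at most $2(r+1)$, and a factor approaching $r+1$ is unavoidable for a broad class of rules. Our constraints couple all buyers through each item, and the worst case turns out to be subpolynomial.

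The closest precedent for the growth rate is Abebe et al. (2020). They ask how much an agent can lose under Nash bargaining in one-sided matching when other agents leave. They bound this factor between $\Omega(2^{\sqrt{\log n}/2})$ and $O(2^{2\sqrt{\log n}})$. Their work informed our picture of a large loss sustained by successively larger sets of agents with smaller losses. We study a different problem and do not improve their bounds. For our problem, a moment inequality determines the answer up to $1+o(1)$, and the lower bound holds for all efficient, envy-free outcomes.

Our one-attribute guarantee is a relative of the known monotonicity properties of linear Fisher markets (Jain and Vazirani, 2010; Segal-Halevi and Sziklai, 2019). Our lower bound uses a finite, quantitative form of a classical idea: when preferences are rich enough, efficiency and envy-freeness force equal incomes (Varian, 1976; Zhou, 1992).

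A separate literature shows that balancing attributes one at a time can leave their intersections unbalanced (Kearns et al., 2018; Carvalho et al., 2024), and can break the substitutes condition for choice rules (Çelebi, 2024). We measure the resulting harm to individuals in a market.

## 3 Fisher Markets with Per-Item Parity

There are $n$ buyers and $m$ divisible items. Item $j$ has supply $s_j>0$. Buyer $i$ has budget $B_i>0$ and value $v_{ij}\ge0$ per unit of item $j$. Every buyer values some item, and every item is valued by some buyer. We write $B=\sum_iB_i$. A buyer with bundle $x_i$ and leftover money $\delta_i$ has utility $u_i=v_i\cdot x_i+\delta_i$.

There are $k$ **attributes**, each of which partitions the buyers into at least two **groups**. A **cell** is the intersection of one group from each attribute. We assume that every cell is nonempty.

For each item $j$ in a set $C$ of constrained items, each group $G$ has a target share $\alpha_{jG}\ge\sigma$, where $0<\sigma\le1/2$. The shares of each attribute sum to 1. Write $y(G)=\sum_{i\in G}y_i$ and $|y|=\sum_i y_i$. The feasible ways to distribute item $j\in C$ are

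$$
Y_j=\{y\ge0:\ |y|\le s_j,\ \ y(G)=\alpha_{jG}|y|\text{ for every group }G\}.
$$

For $j\notin C$, the set $Y_j$ has only the nonnegativity and supply constraints. An allocation $x$ is **feasible** if its $j$th column lies in $Y_j$ for every $j$. The case of one attribute with two groups is the PKU constraint. We speak of **equal shares** when each attribute has $d$ groups and every target is $\sigma=1/d$.

The **tax-subsidy equilibrium** $(x^*,\delta^*)$ solves the constrained Eisenberg–Gale program

$$
\max\ \sum_i\big(B_i\log(v_i\cdot x_i+\delta_i)-\delta_i\big)\quad\text{over feasible }x\text{ and }\delta\ge0. \tag{2}
$$

Proposition 1 of PKU turns the multipliers of this program into taxes and subsidies that support its solution. Taking $C=\emptyset$ gives the original equilibrium $(x^0,\delta^0)$. In both cases the utilities, $u_i^*$ and $u_i^0$, are positive and unique.

Put $\beta_i=B_i/u_i$, and call $\beta_iv_{ij}$ the **bid** of buyer $i$ on item $j$. The feasible set in (2) is a product, so the following first-order conditions are necessary and sufficient for optimality.

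- **(O1)** $\beta_i\le1$, with equality if $\delta_i>0$.
- **(O2)** Column $j$ of $x$ maximizes $\sum_i\beta_iv_{ij}y_i$ over $y\in Y_j$.

Moving an item within a cell preserves feasibility. Hence (O2) implies:

- **(O3)** If $x_{ij}>0$, then $i$ has the highest bid on $j$ in her cell.

In the original market, every item sells out to its highest bidders at the price $p_j=\max_i\beta_i^0v_{ij}>0$. In particular, $B_i=\sum_jp_jx^0_{ij}+\delta_i^0$.

### 3.1 Desirable Properties of Outcomes

An **outcome** is any feasible $x$ together with any $\delta\ge0$ such that $\sum_i\delta_i\le B$. The **loss** of buyer $i$ is $h_i=u_i^0/u_i$, taken to be infinite if $u_i=0$.

**Efficiency.** An outcome is *efficient* if no feasible $x'$ has $v_i\cdot x_i'\ge v_i\cdot x_i$ for all $i$, with one inequality strict. The comparison is only with allocations that satisfy parity, and payments are held fixed.

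**Envy-freeness.** For $\omega\ge1$, an outcome is *$\omega$-envy-free* if

$$
\omega\,u_i\ \ge\ \frac{B_i}{B_{i'}}\,(v_i\cdot x_{i'}+\delta_{i'})
$$

for all $i,i'$ in the same cell. We say *envy-free* when $\omega=1$. Envy between cells is unrestricted.

The tax-subsidy equilibrium has both properties. Efficiency follows from (2). For $i,i'$ in one cell, (O1) and (O3) give $\beta_i(v_i\cdot x_{i'}+\delta_{i'})\le\beta_{i'}u_{i'}=B_{i'}$, which is envy-freeness. It is a valid outcome because (O1) implies $\delta_i\le B_i$.

## 4 What Taxes and Subsidies Guarantee

All of our guarantees for the taxes come from one inequality. Let $a=\min\{k,1/\sigma\}$, which agrees with (1) for equal shares.

**Theorem 1.** *In every market of Section 3, the losses in the tax-subsidy equilibrium satisfy*

$$
\frac1B\sum_iB_ih_i^{\,q}\ \le\ 2\,\sigma^{-q}a^{q(q-1)/2}\qquad\text{for every integer }q\ge0.
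$$

The proofs are in the Appendix. The idea is to follow the money. Suppose a buyer's loss is $h$. Her bids on the items she used to buy have then risen by a factor of $h$. To displace her, other buyers must collectively match those bids, and parity lets them combine their bids by a factor of at most $a$. They must also pay out of fixed budgets. This bounds each moment of the losses by the preceding one.

### 4.1 One Attribute

When $k=1$ we have $a=1$. Taking $q$th roots and letting $q\to\infty$ gives the following.

**Corollary 1.** *With one attribute, every buyer has loss at most $1/\sigma$ in the tax-subsidy equilibrium. For two groups with equal shares, every buyer keeps at least half of her utility.*

This cannot be improved, even for the disadvantaged group. Take two items of unit supply, unit budgets, and $\Lambda\ge1/\sigma$. The first group has $N$ buyers, who value item 1 at $N\Lambda$ and item 2 at $\Lambda$. The second group has one buyer, who values only item 2, at $\Lambda$. Originally the first group gets item 1 and the second gets item 2.

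Now require the first group to get a share $\sigma$ of item 1. Conditions (O1) and (O2) hold with every $\beta_i$ equal to $h/\Lambda$, where $h=(N+1)/(\sigma N+1)$. The lone buyer keeps $1/h$ of item 2, and the first group divides the rest equally. Her loss $h$ tends to $1/\sigma$, although her group is the one that originally had no exposure to item 1.

### 4.2 Several Attributes

**Corollary 2.** *Let $k\ge2$, and consider the tax-subsidy equilibrium. If buyers holding a fraction $\phi>0$ of the total budget all have loss at least $t$, then*

$$
t\le\sigma^{-1}a^{\sqrt{2\log_a(2/\phi)}}.
$$

*For fixed $k,d\ge 2$, equal shares and equal budgets, every loss is at most $(1+o(1))F(n)$.*

Large losses are therefore confined to a small part of the market. The next section shows that they do occur.

## 5 What No Efficient, Envy-Free Outcome Can Guarantee

### 5.1 A Cascade

With two binary attributes and equal shares, parity says that cells $00$ and $11$ get equal amounts of an item, and so do cells $01$ and $10$. The two pairs of cells compete for each item through the sums of their bids.

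Table 1 describes a market of 44 buyers with unit budgets. Each of four levels has two types of buyer. The types at even levels are in cells $00$ and $11$, and those at odd levels are in $01$ and $10$. Each type has its *own* item, with supply equal to the number of buyers of that type. A buyer has value 8 for her own item and for both items of the next level, and value 0 otherwise. Originally all prices are 1 and each buyer gets one unit of her own item.

| Level | Buyers per type | Units of own item per type | Units of each next-level item per type | Utility | Bid | Loss |
|---|---|---|---|---|---|---|
| 0 | 12 | 6 | 3 | 8 | 1 | 1 |
| 1 | 6 | 0 | 3/2 | 4 | 2 | 2 |
| 2 | 3 | 0 | 3/8 | 2 | 4 | 4 |
| 3 | 1 | 1/8 | – | 1 | 8 | 8 |

*Table 1: The tax-subsidy equilibrium when all items are constrained. No money is left over. Each unit that a type receives of its own item is matched by a unit given to the opposite cell, which does not value it.*

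On an item at level $\ell\ge1$, the owner's pair of cells bids $2^\ell+0$ and the other pair bids $2^{\ell-1}+2^{\ell-1}$. On a level-0 item, only the owner bids. Thus (O1) and (O2) hold, and the loss doubles at each level.

### 5.2 The Lower Bound

A designer might hope to interrupt the cascade by favoring particular buyers or cells. Our main theorem shows that this does not help.

**Theorem 2.** *Fix $k,d\ge2$. For every sufficiently large $n$, there is a market with $n$ unit-budget buyers, cell sizes differing by at most one, and equal-share parity on every item, with the following property. For every $\omega$ with $1\le\omega\le\sqrt{F(n)}$, every efficient, $\omega$-envy-free outcome gives some buyer a loss of at least*

$$
(1-o(1))\,\frac{F(n)}{\omega^2}.
$$

*The $o(1)$ term does not depend on $\omega$ or on the outcome.*

The construction has three ingredients. First, we arrange the cells so that bids multiply by $a$ at each level. Second, we add a few *link buyers*. They barely change the original equilibrium, but they would become envious if the designer protected the last level. Third, we run the cascade through every cell, so that it suffices to examine the least favored one.

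Corollary 2 and Theorem 2 together give the exact worst case.

**Corollary 3.** *Fix $k,d\ge2$, and consider markets with $n$ buyers, equal budgets and equal shares. Let the designer choose an efficient, envy-free outcome to minimize the largest loss. The worst-case value of that loss is $(1+o(1))F(n)$, and the tax-subsidy equilibrium achieves this guarantee.*

When $d^k$ divides $n$, our construction is symmetric across cells. Since equilibrium utilities are unique, the taxes then inflict this loss on someone in *every* cell, whichever groups the designer meant to protect.

### 5.3 Ways Around the Lower Bound

Both hypotheses of Theorem 2 are needed.

**Proposition 1.** *Every market of Section 3 has an envy-free outcome with all losses at most $1/\sigma$. It also has an efficient outcome with all losses at most $1/\sigma$.*

The designer can also keep using taxes and impose a stronger constraint. Treat the $d^k$ cells as the groups of a single attribute, each with share $d^{-k}$. This implies equal-share parity for every original attribute, and Corollary 1 bounds all losses by $d^k$. The outcome is envy-free, but it need not be efficient under the original, weaker constraints.

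### 5.4 Summary

| Equal-share parity required for | Worst-case loss under taxes and subsidies |
|---|---|
| One binary attribute | $2$ |
| Each of $k\ge2$ binary attributes | $(\sqrt2+o(1))\,2^{\sqrt{2\log_2n}}$ |
| Each of $k\ge2$ attributes with $d$ groups | $(1+o(1))F(n)$ |
| All $d^k$ cells | at most $d^k$ |

*Table 2: Linear valuations, $n$ equal budgets, nonempty cells, and fixed $k,d$. In the middle two rows, no rule with efficient, envy-free outcomes has an asymptotically better guarantee.*

## 6 Conclusion and Future Directions

In linear Fisher markets, the harm from per-item parity is bounded by a constant for one attribute and grows with the market for two. With equal budgets and equal shares, we have found its exact asymptotic growth and shown that efficiency and envy-freeness make it unavoidable. A designer who wants a guarantee independent of market size must give up one of these properties, for example by constraining intersections directly.

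Our bounds concern the worst case, and the lower bound is asymptotic. It would be useful to know which valuation distributions produce long cascades. We also leave open the sharp bound for unequal target shares with several attributes, and the case of nonlinear valuations.

## Appendix: Proof of Results

### A.1 Guarantees

**Lemma 1 (completion).** *Let $j\in C$, and let $y\ge0$ satisfy $y(G)\le\alpha_{jG}s_j$ for every group $G$. We can give each cell an additional amount, divided among its members in any way, to obtain a point of $Y_j$ with total $s_j$.*

*Proof.* Put $r_G=\alpha_{jG}s_j-y(G)\ge0$ and $R=s_j-|y|$. For each attribute, the numbers $r_G$ sum to $R$. If $R=0$, we are done. Otherwise give the cell $G_1\cap\dots\cap G_k$ the amount $R\prod_{t=1}^k(r_{G_t}/R)$. Each group $G$ receives exactly $r_G$. ∎

**Lemma 2 (exchange).** *Let $b\in\mathbb R^n_{\ge0}$, and let $y$ maximize $b\cdot y$ over $Y_j$. For every buyer $i$ and integer $q\ge0$,*

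$$
s_j\,b_i^{q+1}\le\frac{a^q}{\sigma}\sum_{l}y_l\,b_l^{q+1}.
$$

*Proof.* We may assume $b_i>0$. If $j\notin C$, all supply goes to buyers with the largest $b_l$, and the claim follows.

Let $j\in C$. By Lemma 1, some feasible point gives $\sigma s_j$ or more to $i$, so the maximum is positive. Hence $|y|=s_j$, since otherwise we could scale $y$ up. Every group therefore holds at least $\sigma s_j$.

For each of the $k$ groups $G$ containing $i$, choose $0\le w^G\le y$, supported on $G$, with total $\sigma s_j$. Let $w$ be the coordinatewise maximum of these vectors. Then

$$
w\le y,\qquad |w|\le\min\{k\sigma,1\}\,s_j=a\sigma s_j,\qquad w(G)\ge\sigma s_j\ \text{ for each group }G\ni i.
$$

Subtract $w$ from $y$ and give $i$ an additional $\sigma s_j$. No group exceeds its target, so Lemma 1 completes the result to a feasible point without lowering the objective. Optimality of $y$ implies $b\cdot w\ge\sigma s_jb_i$. By Hölder's inequality,

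$$
(\sigma s_jb_i)^{q+1}\le(b\cdot w)^{q+1}\le|w|^q\sum_lw_lb_l^{q+1}\le(a\sigma s_j)^q\sum_ly_lb_l^{q+1}.
$$

Dividing by $\sigma^{q+1}s_j^q$ proves the lemma. ∎

*Proof of Theorem 1.* We have $h_i=\beta_i^*/\beta_i^0$. Define $b_{ij}=\beta_i^*v_{ij}/p_j$, where $p_j$ is the original price. Then $b_{ij}\le h_i$, with equality whenever $x^0_{ij}>0$. If $\delta_i^0>0$, then (O1) gives $\beta_i^0=1\ge\beta_i^*$, so $h_i\le1$.

Let $M_q=\sum_iB_ih_i^q$. Using $B_i=\delta_i^0+\sum_jp_jx_{ij}^0$, we obtain

$$
\begin{aligned}
M_{q+1}
&\le B+\sum_jp_j\sum_ix^0_{ij}\,b_{ij}^{q+1}\\
&\le B+\sum_jp_js_j\max_ib_{ij}^{q+1}\\
&\le B+\frac{a^q}{\sigma}\sum_jp_j\sum_ix^*_{ij}\,b_{ij}^{q+1}\\
&\le B+\frac{a^q}{\sigma}\sum_ih_i^q\,\beta_i^*\,(v_i\cdot x_i^*)\\
&\le B+\frac{a^q}{\sigma}M_q.
\end{aligned}
$$

The third line is Lemma 2, which applies by (O2). The fourth uses $b_{ij}\le h_i$, and the last uses $\beta_i^*u_i^*=B_i$.

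Put $c_q=\sigma^{-q}a^{q(q-1)/2}$. Then $c_{q+1}=c_qa^q/\sigma$ and $1/c_q\le\sigma^q$. Therefore

$$
\frac{M_{q+1}}{c_{q+1}}\le\frac{M_q}{c_q}+B\sigma^{q+1}.
$$

Since $M_0/c_0=B$, we conclude that $M_q/c_q\le B/(1-\sigma)\le2B$. ∎

*Proof of Corollary 2.* Here $a\ge2$. Put $X=\log_a(2/\phi)$ and $q=\lceil\sqrt{2X}\rceil\ge1$. Theorem 1 gives $\phi t^q\le2c_q$, so

$$
\log_a(\sigma t)\le\frac Xq+\frac{q-1}2
=\sqrt{2X}-\frac12+\frac{(q-\sqrt{2X})^2}{2q}
\le\sqrt{2X}-\frac12+\frac1{2q}.
$$

This proves the first claim. For the second, take $\phi=1/n$. Then $q\to\infty$ and $\sqrt{2X}=\sqrt{2\log_an}+o(1)$. ∎

*Proof of Proposition 1.* Start from $(\sigma x^0,\sigma\delta^0)$. It gives each buyer utility $\sigma u_i^0$. It has no envy, because the original equilibrium has none. No group exceeds its target on any constrained item.

Complete each constrained item by Lemma 1, dividing each cell's additional amount in proportion to budgets. This preserves envy-freeness within cells and gives the first outcome.

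For the second, keep the leftover money fixed. Maximize $\sum_iv_i\cdot x_i$ over feasible allocations that leave every buyer at least as well off as in the first outcome. Any maximizer is efficient. ∎

### A.2 Rival Cells

For the rest of the Appendix, fix $k,d\ge2$, use equal shares, and let $a=\min\{k,d\}$. Identify the cells with $\mathbb Z_d^k$, with coordinates numbered $0,\dots,k-1$. For $r=0,\dots,d-1$, define

$$
g_r=(0-r,\ 1-r,\ \dots,\ k-1-r)\pmod d.
$$

Each $g_r$ is nonzero, because its first two coordinates differ. The **rivals** of a cell $c$ are the $a$ cells $c+g_r$ with $0\le r<a$.

**Lemma 3 (outbidding).** *Let $y$ maximize $b\cdot y$ over $Y_j$, where $j\in C$ and $b\ge0$. Write $P_{c'}$ for the largest $b_i$ in cell $c'$. Suppose that $b$ vanishes outside $c$ and its rivals, and that $y(c)>0$. Then*

$$
P_c\ge\sum_{r<a}P_{c+g_r}.
$$

*Proof.* Write $P=\sum_{r<a}P_{c+g_r}$. The $d$ cells $c+g_0,\dots,c+g_{d-1}$ differ pairwise in every coordinate. It is therefore feasible to give $s_j/d$ to a highest bidder in each of them. Hence $b\cdot y\ge Ps_j/d$.

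For $r<a$, the distinct cells $c$ and $c+g_r$ agree in coordinate $r$, so they lie in a common group. Thus $y(c+g_r)\le s_j/d-y(c)$, and

$$
b\cdot y\le P_c\,y(c)+P\,\big(s_j/d-y(c)\big).
$$

Comparing the two bounds gives $P_c\ge P$. ∎

### A.3 The Market for Theorem 2

All asymptotic notation refers to $n\to\infty$ with $k,d$ fixed.

**Parameters.** Set

$$
D=\sqrt{2\log_an},\qquad \lambda=D+\tfrac12-D^{-1/2},\qquad L=\lceil\lambda\rceil,\qquad \eta=1/L.
$$

For $0\le\ell\le L$, let $H_\ell=(d/a)\,a^{\lambda+\ell-L}$, and put $H=H_L$. Then

$$
H_\ell=aH_{\ell-1},\qquad H_0\le d/a<H_1,\qquad H=(1-o(1))F(n).
$$

We take $n$ large enough that $\eta\le1/5$ and $\sqrt{F(n)}\le H$. Set $\Lambda=nH^2/\eta$, and define

$$
N_L=L^5,\qquad N_\ell=\big\lceil(a/d)H_\ell N_{\ell+1}\big\rceil\quad(1\le\ell<L).
$$

We will choose $N_0\ge2N_1$ below. All budgets are 1, all items are constrained, and all unspecified values are 0.

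**Items.** For each level $\ell\in\{0,\dots,L\}$ and cell $c$, there is an item $(\ell,c)$ with supply $N_\ell$.

**Main buyers.** Cell $c$ contains $N_\ell$ buyers of *type* $(\ell,c)$. They have value $\Lambda$ for their own item $(\ell,c)$. If $\ell<L$, they also have value $\Lambda$ for each of the $a$ items $(\ell+1,c-g_r)$ with $r<a$.

**Link buyers.** Let $\mathcal T$ be the set of integer powers of $1+\eta$ in $[1/(2H^3),H]$. Take any cell $c$, any item $j\ne(L,c)$ valued by a main buyer in $c$, and any $\tau\in\mathcal T$. Cell $c$ contains a link buyer with value $\tau\Lambda$ for $j$ and value $\Lambda$ for $(L,c)$. To make the number of remaining buyers divisible by $d^k$, we duplicate one link buyer in each of fewer than $d^k$ cells.

An item $(\ell,c)$ is valued only in cell $c$ and its rivals. If $\ell\ge1$, it is valued by type $(\ell-1,c+g_r)$ for every $r<a$.

**Counting the buyers.** Since $\log H=O(L)$, we have $|\mathcal T|=O(L^2)$. The number $M$ of link buyers is thus $O(L^3)$, so $M\le\eta N_L$ for large $n$.

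The sequence $N_1,\dots,N_L$ is decreasing, and each rounding in its definition costs a factor of at most $1+L^{-5}$. Also,

$$
\sum_{\ell=1}^{L-1}(\lambda+\ell-L)=(L-1)\Big(\lambda-\frac L2\Big)\le\frac{(\lambda-1/2)^2}{2}=\log_an-\sqrt D+\frac1{2D}.
$$

Hence $N_1\le2L^5\,n\,a^{1-\sqrt D}$. Since $L=O(D)$, the link buyers and levels $1,\dots,L$ together account for $o(n)$ buyers. Choose $N_0$ to bring the total to exactly $n$. For large $n$, we have $N_0\ge2N_1$, and cell sizes differ by at most one.

**Lemma 4 (original utilities).** *Every main buyer has $u_i^0\ge\Lambda/(1+\eta)$.*

*Proof.* Let $p$ be the largest original price. Let $J$ be the set of items with that price, and let $s(J)\ge N_L$ be their total supply.

A main buyer values all of her desired items equally, so she buys only the cheapest of them. If she buys from $J$, her own item must therefore belong to $J$. Each type has total budget equal to the supply of its own item, so main buyers spend at most $s(J)$ on $J$. Link buyers spend at most $M$.

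All items sell out. Thus $p\,s(J)\le s(J)+M$, and $p\le1+\eta$. A main buyer's bid on her own item is $\Lambda/u_i^0$, and this is at most $p$. ∎

### A.4 Proof of Theorem 2

Fix an efficient, $\omega$-envy-free outcome $(x,\delta)$ with $1\le\omega\le\sqrt{F(n)}$, so that $\omega\le H$. Define

$$
Q_i=\frac{v_i\cdot x_i}{\Lambda},\qquad \gamma=\frac{1-\eta}{(1+\eta)^2\omega^2}.
$$

Then $1/(2H^2)\le\gamma\le1$. Since $\delta_i\le n$, every buyer satisfies

$$
u_i\le\Lambda\,(Q_i+\eta/H^2). \tag{3}
$$

It suffices to find a main buyer with $Q_i\le1/(\gamma H)$. By (3), her utility is at most $\Lambda(1+\eta)/(\gamma H)$. Lemma 4 then shows that her loss is at least

$$
\frac{\gamma H}{(1+\eta)^2}=(1-o(1))\frac{F(n)}{\omega^2}.
$$

We may therefore assume that **every main buyer has $Q_i\ge1/H$**.

We use a standard fact from linear programming: every Pareto-efficient point of a polytope maximizes some linear function with strictly positive coefficients (Isermann, 1974). Apply it to the feasible vectors $(v_i\cdot x_i)_i$. It gives weights $\beta_i>0$ for which (O2), and hence (O3), hold. From now on $\beta_i$ denotes these weights, which need not equal $1/u_i$.

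In each cell $c$, choose a buyer $f_c$ of type $(L,c)$ with the smallest $Q_i$. A cell gets at most a $1/d$ share of any item, so $Q_{f_c}\le1$. Define

$$
W=\min_c\ \beta_{f_c}Q_{f_c}>0.
$$

**Step 1: a main buyer $i$ below level $L$ with $Q_i\le1$ satisfies $\beta_iQ_i\ge\gamma W$.**

Let $c$ be her cell, and write $f=f_c$ and $z=(L,c)$. Choose an item $j$ that she values and receives. Since every $g_r$ is nonzero, $j\ne z$. Let $\tau$ be the largest integer power of $1+\eta$ strictly below

$$
\tau^*=\frac{(1-\eta)\,Q_f}{(1+\eta)\,\omega^2\,Q_i}.
$$

Then $\gamma Q_f/Q_i\le\tau<Q_f/Q_i$. Both $Q_f$ and $Q_i$ lie in $[1/H,1]$, so $\tau\in\mathcal T$. Let $e$ be a link buyer in cell $c$ for the pair $(j,\tau)$.

The envy condition for $i$ toward $e$, together with (3), gives

$$
x_{ej}\le\omega\,(Q_i+\eta/H^2)\le\omega(1+\eta)Q_i.
$$

Since $\tau<\tau^*$, it follows that $\tau x_{ej}<(1-\eta)Q_f/\omega$.

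The envy condition for $e$ toward $f$, together with (3), gives

$$
\tau x_{ej}+x_{ez}\ge\frac{Q_f}{\omega}-\frac{\eta}{H^2}\ge(1-\eta)\frac{Q_f}{\omega},
$$

where we used $Q_f/\omega\ge1/H^2$. Hence $x_{ez}>0$.

Condition (O3) on item $z$ now gives $\beta_e\ge\beta_f$. Condition (O3) on item $j$ gives $\beta_i\ge\tau\beta_e$. Therefore

$$
\beta_iQ_i\ge\tau\beta_fQ_i\ge\gamma\beta_fQ_f\ge\gamma W.
$$

**Step 2: each type $(\ell,c)$ contains a buyer with $\beta_i\ge\gamma WH_\ell$.**

We use induction on $\ell$. Type $(0,c)$ receives at most $(N_0+aN_1)/d$ units of items that it values. Since $N_0\ge2N_1$ and $a\ge2$, one of its members has

$$
Q_i\le\frac{1+a/2}{d}\le\frac ad\le\min\{1,\,1/H_0\}.
$$

Step 1 proves the claim for $\ell=0$. For $\ell\ge1$, there are two cases.

*Case 1: some buyer $i$ of type $(\ell,c)$ receives a positive amount of item $(\ell,c)$.* By (O3), her bid $\beta_i\Lambda$ is the highest in her cell. By induction, each rival cell $c+g_r$ contains a buyer of type $(\ell-1,c+g_r)$ who bids at least $\gamma WH_{\ell-1}\Lambda$ on this item. Lemma 3 gives

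$$
\beta_i\ge a\,\gamma WH_{\ell-1}=\gamma WH_\ell.
$$

*Case 2: no buyer of this type receives any of its own item.* Then $\ell<L$, because buyers at level $L$ value nothing else and have $Q_i>0$. The type receives at most $aN_{\ell+1}/d$ units of items that it values. One of its members therefore has

$$
Q_i\le\frac{aN_{\ell+1}}{dN_\ell}\le\frac1{H_\ell}\le1.
$$

Step 1 again gives $\beta_i\ge\gamma WH_\ell$.

**Step 3: the least favored cell.**

Let $c$ attain the minimum defining $W$, and put $f=f_c$. Buyer $f$ receives some of item $(L,c)$, so by (O3) her weight is the largest in her type. Step 2 at level $L$ gives

$$
\beta_f\ge\gamma WH=\gamma\,\beta_fQ_f\,H.
$$

Since $\beta_f>0$, we conclude that $Q_f\le1/(\gamma H)$, as required. ∎
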